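\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\Rb{\overline{\mathbb R}}
\newcommand\own{\mathrm{own}}
\newcommand\cost{\mathit{cost}}
\newcommand\Plans{\mathcal P}
\newcommand\Blocks{\mathcal B}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Subgame-Perfect Equilibria in Turn-Based\\ Min-Cost Reachability Games with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-cost reachability games model agents who steer a finite system towards a target while paying or earning money on the way. When earnings can accumulate along cycles, such a game may have no pure Nash equilibrium. We prove that every finite turn-based min-cost reachability game, with finitely many players, individual targets and real weights of either sign, has an exact \emph{subgame-perfect} equilibrium in which the players toss fair coins. Expected costs may be infinite, and this cannot be avoided. We then consider games with a common target that every player can force from every vertex. If the weights of each edge have a non-negative sum, as when the agents only earn money from one another, the equilibrium can be taken pure. If the weights are arbitrary integers, a randomised subgame-perfect equilibrium of such a game can be computed, but it is undecidable whether a pure one exists, already for six players and weights in $\{-1,0,1\}$.
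\end{abstract}

\section{Introduction}

Multi-player games on graphs are used to synthesise controllers for systems made of several self-interested agents. A controller is acceptable to the agents if it is an equilibrium of the game. A Nash equilibrium may rest on threats that nobody would want to carry out. A \emph{subgame-perfect equilibrium} (SPE) remains an equilibrium after every history, so it needs no outside authority to enforce its punishments. The first question about a class of games is thus whether such equilibria exist.

Brihaye, Dhar, Geeraerts, Haddad and Monmege~\cite{source} studied equilibria of \emph{min-cost reachability (MCR) games} with weights of both signs, motivated by houses that buy and sell solar energy. They showed that a turn-based MCR game has a pure Nash equilibrium when the accumulated weights are bounded from below, and may have none otherwise. They also remarked that their one-player counterexample does have a mixed equilibrium, of expected cost $-\infty$. Their equilibria rely on retaliation by a coalition, which their case study replaces by penalties on the bill.

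For subgame perfection, the existence results that we know of need positive weights or bounded payoffs. SPEs exist when the cost is the number of steps to the target~\cite{BBDG}, and their constrained existence problem is then PSPACE-complete~\cite{BBGRB}. Flesch et al.~\cite{FKM} obtain pure $\varepsilon$-SPEs in all perfect-information games with bounded lower-semicontinuous payoffs. Their theorem applies to an MCR game once the costs are clipped to an interval $[-M,M]$. But as $M$ grows, the resulting equilibria may converge to a profile that stays on a profitable cycle forever, which is the worst outcome for everyone.
\medskip

In this article we remove all restrictions on the weights. Our main result (Theorem~\ref{thm:main}) is that \emph{every finite turn-based MCR game has an exact SPE in behavioural strategies}, where expected costs are allowed to be infinite. The weights may be arbitrary reals and each player may have his own target. With a common target, the equilibrium reaches it almost surely whenever this is still possible.

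The proof adds St~Petersburg lotteries to the possible outcomes, and then repeatedly discards outcomes to which some player has an objection. Both ingredients have a history. The lottery is the idea of the remark in~\cite{source}, and a similar device gives $\varepsilon$-equilibria in certain repeated games with unbounded payoffs~\cite{Blackwell}. Iterated elimination comes from~\cite{FKM,FP,BBGRB,BRB}, and our version is closest to the weak negotiation function of~\cite{Brice}. The difficulty is to show that something survives the elimination, since a lottery that satisfies one player may be infinitely costly to others who can interrupt it. We do so by splicing lotteries into one another, and by showing that a fixed finite stock of them suffices throughout a transfinite process.
\medskip

We then ask when the coins can be dispensed with. Call a game \emph{stoppable} if it has a common target that every player can force from every vertex. Both turn-based counterexamples of~\cite{source} are stoppable. Theorem~\ref{thm:pure} gives conditions on cycles that guarantee a pure SPE. They cover the lower-bounded games of~\cite{source}, as well as all stoppable games in which the weights of each edge have a non-negative sum. No decidable condition can be both necessary and sufficient: for stoppable games with integer weights an SPE can always be computed, but the existence of a pure one is undecidable (Theorem~\ref{thm:comp}).

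\section{Theoretical background}

The players are $1,\dots,N$. A \emph{(turn-based) MCR game} consists of a finite directed graph $(V,E)$ without dead ends, an owner $\own(v)$ for each vertex, a weight vector $\omega(e)\in\R^N$ for each edge, and a target $F_i\subseteq V$ for each player. A \emph{history} is a finite walk, starting anywhere, and a \emph{play} is an infinite walk. We extend $\omega$ additively to finite walks. Player~$i$ wants to minimise $\cost_i$, which is the $\omega_i$-weight of the play up to its first visit to $F_i$, and $+\infty$ if there is no such visit. The game has a \emph{common target} $F$ if all the $F_i$ equal $F$. A player can \emph{force} $F$ from $v$ if he can make the play visit $F$ whatever the others do. He can then do so within $|V|$ steps.

A \emph{(behavioural) strategy} of player~$i$ maps each history ending in one of his vertices to a distribution on the successors of that vertex. It is \emph{pure} if it never randomises. A profile $\sigma$ and a history $h$ determine a distribution on the plays extending $h$, with expectation $\mathbb E^\sigma_h$. Expectations take values in $\Rb=[-\infty,+\infty]$, and are \emph{defined} when the positive or the negative part is integrable.

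The profile $\sigma$ is an \emph{SPE} if, for every history $h$ and every player~$i$, the expectation $\mathbb E_h^\sigma[\cost_i]$ is defined and one of the following holds:
\begin{itemize}
\item it equals $-\infty$; or
\item for every strategy $\sigma_i'$, the expectation $\mathbb E_h^{(\sigma_i',\sigma_{-i})}[\cost_i]$ is defined and at least $\mathbb E_h^\sigma[\cost_i]$.
\end{itemize}
Thus our results do not depend on any convention for $\infty-\infty$. For pure profiles this is the usual definition.

We may assume that no edge leaves $F_i$ and that $\omega_i$ vanishes on the edges inside $F_i$. It suffices to record in the vertex the set of players who have already visited their target, as in~\cite{BBGRB}. With a common target, we simply turn its vertices into sinks with a loop of weight zero. A vertex $t$ is \emph{terminal} if, for each $i$, either $t\in F_i$ or $F_i$ is unreachable from $t$. We put $\tau_i(t)=0$ in the first case and $\tau_i(t)=+\infty$ in the second. Every vertex has a path to a terminal vertex, and all costs are settled once one is reached.

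\subsection{Finite costs are not enough\ldots}

\begin{example}\label{ex:one}
In this example from~\cite{source}, a single player can either take a loop of weight $-1$ or move to the target. Any strategy of finite expected cost is improved by looping once more at the start, so no equilibrium has finite cost. However, he can toss a coin until it shows heads, and loop $2^K$ times if this takes $K$ tosses. He then reaches the target almost surely, at expected cost $-\infty$.
\end{example}

With several players, such lotteries interfere with one another.

\begin{example}\label{ex:two}
Player~1 owns $a$, player~2 owns $b$ and $c$, and $t$ is the common target. The edge $(a,b)$ has weight $(-1,1)$, the loop $(c,c)$ has weight $(0,-1)$, and the edges $(b,a)$, $(a,c)$, $(b,t)$, $(c,t)$ have weight zero. A lottery of player~1 on the cycle $aba$ inflicts an infinite expected loss on player~2, who can stop it at $b$. If player~2 afterwards runs an independent lottery at $c$, his expected cost is undefined. But he can also adapt the stakes of the second lottery so that it first recovers what he has lost. Both players then have expected cost $-\infty$.
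\end{example}

\section{Arbitrary weights}

\begin{theorem}\label{thm:main}
Every finite turn-based MCR game with real weights has an SPE, with expected costs in $\Rb$, in which each move is either deterministic or decided by a fair coin. If the game has a common target, the SPE can be chosen to reach it almost surely after every history from which it is reachable.
\end{theorem}

The rest of this section proves the theorem. We define outcomes with lotteries, show that a self-supporting family of them yields an SPE, and construct such a family.

\subsection{Plans}

Example~\ref{ex:two} suggests that a later lottery can be made to outweigh an earlier one. For $a,b\in\Rb$ we therefore put
\[
a\oplus b=\begin{cases} b&\text{if $b$ is infinite,}\\ a+b&\text{otherwise,}\end{cases}
\qquad\qquad
a^\infty=\begin{cases}-\infty&\text{if }a<0,\\ 0&\text{if }a=0,\\ +\infty&\text{if }a>0.\end{cases}
\]
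The operation $\oplus$ is associative: a sum equals its last infinite term if it has one, and the ordinary sum otherwise. Both operations act on vectors coordinatewise.

A \emph{block} is a pair $B=(C,d)$, where $C=c_0\cdots c_m$ is a closed walk of non-terminal vertices and $(c_m,d)\in E$, of one of two kinds:
\begin{itemize}
\item a \emph{step}: $m=0$, so that the block is just an edge;
\item a \emph{lottery}: $m\geq1$, $\omega_{\own(c_0)}(C)<0$ and $d\neq c_1$.
\end{itemize}
We call $c_0=c_m$ the \emph{base} and $d$ the \emph{exit}. The \emph{vertices} of $B$ are those of $C$, and its \emph{positions} are $0,\dots,m$. The \emph{effect} of $B$ from position $k$ is
\[
e_B(k)=\omega(c_k\cdots c_m d)+\omega(C)^\infty\in\Rb^N .
\]
We identify the positions $0$ and $m$, which have the same effect. For $k<m$ and $z\in\Rb^N$,
\begin{equation}\label{eq:shift}
e_B(k)\oplus z=\omega(c_k,c_{k+1})+\bigl(e_B(k+1)\oplus z\bigr).
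\end{equation}

A \emph{route} $\rho$ from $u$ to $v$ is a sequence $(B_1,k_1),\dots,(B_r,k_r)$ of blocks with entry positions, such that $u$ is at position $k_1$ of $B_1$, the exit of $B_l$ is at position $k_{l+1}$ of $B_{l+1}$, and the exit of $B_r$ is $v$. We allow $r=0$ when $u=v$. Its effect is $e(\rho)=e_{B_1}(k_1)\oplus\dots\oplus e_{B_r}(k_r)$. A \emph{plan} is a route $\rho$ to a terminal vertex $t$, and its \emph{value} is $e(\rho)\oplus\tau(t)$. The \emph{residuals} of a plan are obtained by deleting zero or more initial blocks and choosing any entry position in the first remaining block, if there is one.

A family $\Plans$ of plans is \emph{stable} if:
\begin{enumerate}[label=(S\arabic*)]
\item it contains a plan from every vertex, and all residuals of its members;
\item whenever it contains a plan of value $x$ from a non-terminal vertex $v$, and $(v,v')\in E$, it contains a plan from $v'$ whose value $y$ satisfies $\omega_i(v,v')+y_i\geq x_i$, where $i=\own(v)$.
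\end{enumerate}

\subsection{From stable families to equilibria}

As in Abreu's penal codes~\cite{Abreu}, the players follow a plan and switch to another one after each deviation. Since costs are unbounded, we must also check that a player gains nothing by repeatedly abandoning lotteries that go badly for him.

\begin{proposition}\label{prop:spe}
Let $\Plans$ be stable, and choose in it an initial plan from each vertex. There is an SPE, using only fair coins, whose expected cost vector from each vertex is the value of the initial plan. After every history that has not met a terminal vertex, it almost surely follows a plan of $\Plans$ to its end. It is pure if no plan of $\Plans$ contains a lottery.
\end{proposition}

\begin{proof}
\emph{The profile.} The players remember a current plan of $\Plans$, starting at the current vertex, and the number $n$ of tosses prescribed so far. From the first terminal vertex on, they play arbitrary pure strategies and there is nothing to prove. Before that, let $(C,d)$ be the first block of the current plan, and $z$ the value of the plan that follows this block.

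In a step, the owner moves to $d$. In a lottery, the players follow $C$, except at the base. Say that the lottery is \emph{decisive} for $j$ if $\omega_j(C)\neq0$ and $z_j$ is finite. At the base, after a history $h$, the owner checks whether, for every such $j$, the real number
\begin{equation}\label{eq:stake}
\omega_j(h)+\omega_j(c_m,d)+z_j
\end{equation}
has the sign of $\omega_j(C)$ and absolute value at least $2^{n+1}$. If so, he tosses a fair coin to choose between $d$ and $c_1$, and everyone sees the result because $d\ne c_1$. If not, he moves to $c_1$. Each round of $C$ adds $\omega_j(C)$ to~\eqref{eq:stake}, so the next toss always comes after finitely many rounds. Hence each block is left almost surely.

After a move allowed by these rules, the current plan is replaced by the corresponding residual. After any other move, it is replaced by a plan given by~(S2).

\emph{Promises.} Let $P_j(h)=\omega_j(h)+x_j$, where $x$ is the value of the current plan after $h$. If $h$ ends in $F_j$ or in a terminal vertex, then $P_j(h)$ is the cost of $j$. By~\eqref{eq:shift} and the definition of $\oplus$, an allowed move leaves $P_j$ unchanged, with one exception. When a lottery that is decisive for $j$ is left at the $n$-th toss, $P_j$ changes from $\omega_j(C)^\infty$ to a real number of the same sign and of absolute value at least $2^n$. By~(S2), a forbidden move of player~$j$ does not decrease $P_j$.

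\emph{Nobody deviates.} If $P_j(h)$ is finite, it never changes, and it is almost surely the cost of $j$. If $P_j(h)=-\infty$, exactly one lottery of the current plan is decisive for $j$. Then $\cost_j\leq-2^K$ almost surely, where $K$ is the number of tosses still to be made in that lottery. As $K=k$ has probability $2^{-k}$, the expected cost is $-\infty$.

\emph{Player $i$ plays arbitrarily.} Suppose that $P_i(h)>-\infty$ and that the others conform after $h$. It remains to show that the expected cost of $i$ is defined and at least $P_i(h)$. This also gives his expected cost under the profile itself when $P_i(h)=+\infty$.

The promise $P_i$ never becomes $-\infty$. It can decrease only by a \emph{drop} from $+\infty$ to a positive real, at the exit of a decisive lottery with $\omega_i(C)>0$. The coin of such a lottery is tossed by another player, since $C$ is negative for the owner of its base. The cost of $i$ is either $+\infty$ or one of the values taken by $P_i$ from $h$ on. So it is at least $\min(P_i(h),0)$, and its expectation is defined.

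Suppose that $P_i(h)=+\infty$. Among the tosses after $h$, count only those at which an exit would cause a drop. Let $K$ be the index of the first that results in an exit, with $K=\infty$ if there is none. These coins are fair, so $K\geq k$ has probability at least $2^{1-k}$. Every drop lands at $2^K$ or higher, so $\cost_i\geq2^K$. The expected cost is therefore at least $\sum_{k\geq1}2^{k-1}2^{1-k}=+\infty$.

Suppose that $P_i(h)$ is finite. If some history with $P_i=+\infty$ has positive probability, the expected cost is $+\infty$ by the previous case and the lower bound on the cost. Otherwise there is almost surely no drop, and $\cost_i\geq P_i(h)$.
\end{proof}

\subsection{Building a stable family}

\begin{proposition}\label{prop:stable}
Every MCR game has a stable family of plans.
\end{proposition}

\paragraph{Requirements.}
A \emph{requirement} $\lambda$ assigns to each non-terminal vertex $v$ a downward-closed set $\lambda(v)\subseteq\Rb$ containing $-\infty$. The vertex is \emph{unconstrained} if $\lambda(v)=\Rb$. A block $B$ \emph{accepts} a vector $z$ if
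\[
(e_B(k)\oplus z)_{\own(c_k)}\in\lambda(c_k)\quad\text{for every position }k.
\]
A \emph{$\lambda$-plan} is a plan in which each block accepts the value of the plan that follows it. Let $S_\lambda(v)$ be the set of values of $\lambda$-plans from $v$. These sets shrink when $\lambda$ does. We use two immediate facts throughout. If $x\in S_\lambda(v)$ and $v$ is not terminal, then $x_{\own(v)}\in\lambda(v)$. If $B=(C,d)$ accepts $z\in S_\lambda(d)$, then $e_B(k)\oplus z\in S_\lambda(c_k)$ for every $k$.

An \emph{objection} at a non-terminal vertex $v$, with owner $i$, consists of a vector $x\in S_\lambda(v)$ with $x_i>-\infty$ and an edge $(v,v')$ such that
\[
\omega_i(v,v')+y_i<x_i\quad\text{for all }y\in S_\lambda(v').
\]
We define requirements $\lambda_\xi$ by transfinite recursion, and write $S_\xi$ for $S_{\lambda_\xi}$. At stage~$0$ all vertices are unconstrained. If there is an objection at stage $\xi$, we choose one, set $\lambda_{\xi+1}(v)=[-\infty,x_i)$, and change nothing else. At limit stages we take intersections. The requirements decrease strictly, so the process stops at a stage with no objection.

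We have to show that no set $S_\xi(v)$ ever becomes empty. One type of requirement needs special care. A vertex $u$ is \emph{wary} at stage $\xi$ if $\lambda_\xi(u)=[-\infty,+\infty)$: its owner tolerates every finite loss, but not a losing lottery. Exactly one objection has then been chosen at $u$, because a second one would have given a finite bound. We write $(u,f(u))$ for the edge of the first objection chosen at $u$.

A block $(C,d)$ is \emph{safe} at stage $\xi$ if, at that stage,
\begin{enumerate}[label=(B\arabic*)]
\item it accepts every $z\in S_\xi(d)$; and
\item for every wary vertex $u$ on $C$, the vertex $f(u)$ lies on $C$ or equals $d$.
\end{enumerate}

\paragraph{Splicing.}
Let $(v,v')$ be an edge and $\rho$ a route from $v'$ to $v$, with blocks $(C_1,d_1),\dots,(C_r,d_r)$. Put $g=\omega(v,v')+e(\rho)$. We \emph{unfold} them into a closed walk $L$ at $v$. It starts with $(v,v')$. Then, for each $l$ in turn, it follows $C_l$ from the entry position to the base, goes $n_l\geq1$ times round $C_l$, and moves to $d_l$. We choose $n_1,n_2,\dots$ successively so large that
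\[
\omega(L)^\infty=g^\infty .
\]
This is possible. If $g_j$ is finite, all $\omega_j(C_l)$ vanish and $\omega_j(L)=g_j$. Otherwise $g_j$ has the sign of the last non-zero $\omega_j(C_l)$. Note that $L$ visits all vertices and exits of the blocks of $\rho$.

Now let $D=(C,d)$ be a block with $v$ at position $k$. Insert $L$ into $C$ at this position, and append enough further copies of $C$ for the resulting closed walk $C^+$ to satisfy
\begin{equation}\label{eq:splice}
\omega_j(C^+)^\infty=\omega_j(C)^\infty\ \text{ if }\omega_j(C)\neq0,
\qquad
\omega_j(C^+)=\omega_j(L)\ \text{ if }\omega_j(C)=0 .
\end{equation}
If $(C^+,d)$ is a block, we call it the \emph{splice} of $\rho$ into $D$ at $k$. Its \emph{ingredients} are $D$ and the blocks of $\rho$. We fix all the multiplicities once and for all, as functions of $D$, $k$ and $\rho$.

The \emph{rank} of a block $(C,d)$ is the number of distinct vertices on $C$ plus the number of players $j$ with $\omega_j(C)\neq0$. Let $\Blocks$ be the least set that contains all steps and is closed under the following rule: a splice belongs to $\Blocks$ if its route has at most $|V|$ blocks and all its ingredients are members of $\Blocks$ of smaller rank. By induction, $\Blocks$ has finitely many members of each rank. Ranks are at most $|V|+N$, so \emph{$\Blocks$ is finite}.

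A block \emph{escapes} a set $Z$ if its vertices are in $Z$ and its exit is not.

\begin{lemma}\label{lem:escape}
At every stage, every non-empty set $Z$ of non-terminal vertices is escaped by a safe block of $\Blocks$.
\end{lemma}

\begin{proof}
We use induction on the stage. At stage~$0$, any edge leaving $Z$ will do. At a limit stage, since $\Blocks$ is finite, some block escaping $Z$ is safe at cofinally many earlier stages. It is then safe at the limit: the sets $S_\xi$ decrease, the requirements are intersections, and a vertex that is wary at the limit is wary at all sufficiently late earlier stages.

For the successor case, let the objection chosen at stage $\xi$ consist of $x$ and $(v,v')$, and let $i=\own(v)$. We write $\lambda$ and $S$ for $\lambda_\xi$ and $S_\xi$. Unless stated otherwise, ``accepts'', ``wary'' and ``unconstrained'' refer to stage $\xi$. Call a block \emph{good} if it belongs to $\Blocks$ and is safe at stage $\xi+1$. Suppose that no good block escapes $Z$.

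\medskip\noindent\emph{1. All of $Z$ leads to $v$.}
The step $(v,v')$ is good. Indeed (B1) is the objection itself, and if $v$ has just become wary then $f(v)=v'$. A block of $\Blocks$ that is safe at stage $\xi$ and does not have $v$ as a vertex is also good. By induction, some $D=(C,d)\in\Blocks$ escapes $Z$ and is safe at stage $\xi$. It is not good, so $v$ lies on $C$ and hence in $Z$. The step $(v,v')$ does not escape $Z$, so $v'\in Z$.

Start with $Y=\{v\}$. As long as $Y\neq Z$, the induction hypothesis gives a block of $\Blocks$ that escapes $Z\setminus Y$ and is safe at stage $\xi$. It is good, so its exit is in $Z$, and therefore in $Y$. Add its vertices to $Y$. In the end, every $u\in Z$ has a route $\rho_u$ to $v$ made of at most $|V|$ blocks of $\Blocks$, all safe at stage $\xi$, with vertices in $Z\setminus\{v\}$. By~(B1), $e(\rho_u)\oplus y\in S(u)$ for all $y\in S(v)$. In particular,
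\begin{equation}\label{eq:free}
\text{if some $y\in S(v)$ has $y_j=+\infty$, then all vertices of $j$ in $Z$ are unconstrained.}
\end{equation}

\noindent\emph{2. A loop that is profitable for $i$.}
Let $\rho=\rho_{v'}$ and $g=\omega(v,v')+e(\rho)$, and let $L$ be the unfolded walk. The objection, together with $x_i\in\lambda(v)$, gives
\begin{equation}\label{eq:loop}
(g\oplus y)_i<x_i\quad\text{and}\quad g\oplus y\in S(v)\qquad\text{for all }y\in S(v).
\end{equation}
Hence no $y\in S(v)$ has $y_i=+\infty$. Taking $y=x$ shows that $x_i$ is finite and $g_i<0$.

Let $y\in S(v)$, and let $L'$ be a suffix of $L$ starting at a vertex $u$ of player~$j$. Then
\begin{equation}\label{eq:finite}
\omega_j(L')+y_j\in\lambda(u)\qquad\text{if $g_j$ and $y_j$ are finite.}
\end{equation}
To see this, consider the $\lambda$-plan made of $(v,v')$, then $\rho$, then a $\lambda$-plan of value $y$. All closed walks of the blocks of $\rho$ have $\omega_j$-weight zero. So $\omega_j(L')+y_j$ is coordinate $j$ of the value of one of its residuals from $u$.

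\medskip\noindent\emph{3. Where $D$ fails.}
Since $x_i$ is finite, no vertex becomes wary at stage $\xi+1$, and $D$ still satisfies~(B2). So it violates~(B1) at that stage. There are thus a position $k$ with $c_k=v$ and a vector $z^0\in S(d)$ such that $(e_D(k)\oplus z^0)_i\geq x_i$. This number is finite, because $e_D(k)\oplus z^0\in S(v)$. Therefore $\omega_i(C)=0$.

If $D$ is a step, let $v''=d$. If it is a lottery, take $k<m$ and let $v''=c_{k+1}$. For any $z\in S(d)$, equation~\eqref{eq:shift} and the safety of $D$ give
\begin{equation}\label{eq:y}
y:=e_D(k)\oplus z\in S(v),\qquad y=\omega(v,v'')+y'\ \text{ for some }y'\in S(v'').
\end{equation}
For $z=z^0$ we have $y_i\geq x_i$, so the objection implies $v''\neq v'$. As $\omega_i(L)<0$, the pair $(L,v'')$ is a lottery.

\medskip\noindent\emph{4. For every $y$ as in~\eqref{eq:y}, we have $g^\infty\oplus y\in S(v)$.}
It suffices to show that $(L,v'')$ accepts $y'$. Consider a position of $L$, with vertex $u$, owner $j$ and remaining suffix $L'$. The quantity that must belong to $\lambda(u)$ is $(\omega_j(L')+g_j^\infty)\oplus y_j$. If it is $-\infty$, there is nothing to check. If it is finite, then $g_j=0$ and~\eqref{eq:finite} applies. If it is $+\infty$ and one of $y_j$, $g_j$ is $+\infty$, then $(g\oplus y)_j=+\infty$, and $u$ is unconstrained by~\eqref{eq:free} and~\eqref{eq:loop}.

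In the remaining case, $y_j$ is finite and $0<g_j<+\infty$. By~\eqref{eq:loop}, $S(v)$ contains vectors whose coordinate $j$ is $y_j+ng_j$, for every $n\geq0$. By~\eqref{eq:finite}, $\lambda(u)$ contains arbitrarily large reals, so $u$ is unconstrained or wary.

Let $W$ be the set of vertices of $L$ at which acceptance fails, and suppose that it is not empty. Its members fall under the remaining case and are wary. Let $u\in W$ be the one whose objection was chosen first, at stage $\eta<\xi$, and let $j=\own(u)$. At stage $\eta$, all of $W$ is unconstrained, the other requirements contain those of stage $\xi$, and $y'\in S_\eta(v'')$. So $(L,v'')$ accepts $y'$ at stage $\eta$. For every vertex $w$ on $L$, the set $S_\eta(w)$ therefore contains a vector whose coordinate $j$ is $+\infty$.

Now $u\neq v$, since $g_j>0>g_i$. So $u$ is a vertex of a block of $\rho$, and by~(B2) the vertex $f(u)$ lies on $L$. Taking $w=f(u)$ contradicts the objection of stage $\eta$. Hence $W$ is empty.

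\medskip\noindent\emph{5. The splice is good.}
Let $D^+=(C^+,d)$ be obtained by splicing $\rho$ into $D$ at $k$. Its vertices lie in $Z$ and $d$ does not. The walk $C^+$ is negative for the owner of its base: by~\eqref{eq:splice} if $D$ is a lottery, and because $C^+=L$ if $D$ is a step. So $D^+$ is a lottery, and it escapes $Z$.

Every vertex of an ingredient lies on $C^+$. Every player with non-zero weight on the closed walk of an ingredient has non-zero weight on $C^+$, by~\eqref{eq:splice} and $\omega(L)^\infty=g^\infty$. Moreover $v$ is not a vertex of any block of $\rho$, and $\omega_i(C)=0\neq\omega_i(C^+)$. So $D^+$ has larger rank than each of its ingredients, and belongs to $\Blocks$. It inherits (B2) at stage $\xi+1$ from them.

For~(B1), take $z\in S(d)\supseteq S_{\xi+1}(d)$, and let $y$ be as in~\eqref{eq:y}. Consider a position $k'$ of $D^+$, with vertex $u$ and owner $j$, and put $p=(e_{D^+}(k')\oplus z)_j$.
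\begin{itemize}
\item Suppose that $y_j$ is infinite or $g_j\neq0$. By~\eqref{eq:splice}, $p$ is infinite and equals $(g^\infty\oplus y)_j$. If $p=-\infty$, it belongs to $\lambda_{\xi+1}(u)$. If $p=+\infty$, then part~4 and~\eqref{eq:free} show that $u$ is unconstrained. Also $j\neq i$ by part~2, so $u$ is still unconstrained at stage $\xi+1$.
\item Suppose that $y_j$ is finite and $g_j=0$. Then $j\ne i$ and $\omega_j(C)=\omega_j(L)=0$. At a position that comes from $C$, the number $p$ is the same as at the corresponding position of $D$. At a position that comes from $L$, it has the form~\eqref{eq:finite}. In both cases $p\in\lambda(u)=\lambda_{\xi+1}(u)$.
\end{itemize}
Thus $D^+$ is a good block escaping $Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\lambda$ be the requirement at the last stage, and $Z$ the set of vertices $v$ with $S_\lambda(v)=\emptyset$. It contains no terminal vertex. A safe block escaping $Z$ would give a $\lambda$-plan from a vertex of $Z$, so $Z$ is empty by Lemma~\ref{lem:escape}. The family of all $\lambda$-plans therefore satisfies~(S1). It satisfies~(S2) because there is no objection.
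\end{proof}

Propositions~\ref{prop:spe} and~\ref{prop:stable} give the first assertion of Theorem~\ref{thm:main}. For the second, delete the vertices from which the common target is unreachable, and take a stable family of the remaining game. All its plans end in the target. The deleted vertices are terminal, and the empty plans from them have value $+\infty$ in every coordinate. Adding these plans gives a stable family of the original game, to which we apply Proposition~\ref{prop:spe}. This completes the proof of the theorem.

\section{Pure equilibria and balanced bills}

The construction yields a pure SPE whenever lotteries can be ruled out.

\begin{theorem}\label{thm:pure}
A finite turn-based MCR game with real weights has a pure SPE in each of the following cases.
\begin{enumerate}
\item No closed walk has negative weight for a player who owns one of its vertices.
\item There is a common target $F$, and every closed walk outside $F$ that has negative weight for the owner of one of its vertices has positive weight for some player who can force $F$ from one of its vertices.
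\end{enumerate}
\end{theorem}

\begin{proof}
We show that a stable family contains no lottery. The first hypothesis is preserved when visited targets are recorded in the vertices, and it says that no lottery exists.

Under the second hypothesis, suppose that a plan of the family contains a lottery, and let $(C,d)$ be its last one. Some player~$j$ has $\omega_j(C)>0$ and can force $F$ from a vertex $c_k$ of $C$. The residual from that position has value $+\infty$ for $j$. By Proposition~\ref{prop:spe}, this is his expected cost from $c_k$ in an SPE. But he can secure a finite cost by forcing $F$, a contradiction.
\end{proof}

If the weights of all histories are bounded from below, there is no negative cycle. The first case therefore strengthens the existence theorem of~\cite{source} from Nash equilibria to SPEs. The second case allows unbounded earnings.

\begin{corollary}\label{cor:balanced}
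A stoppable game has a pure SPE if no closed walk outside the target has a non-zero weight vector with all coordinates at most~$0$. In particular, this holds if $\sum_i\omega_i(e)\geq0$ for every edge $e$.
\end{corollary}

The last condition describes a micro-grid that is not paid for its exports: payments between houses cancel out, and imported energy has a non-negative price. If the houses move in turn and each can always bring the process to an end, there is a deterministic controller that needs no external penalties, even when the model has cycles on which some houses make a profit.

The next example shows that every vector excluded by the corollary has to be excluded.

\begin{example}
Let $z\in\R^N$ have all coordinates at most $0$, and say $z_1<0$. Take a cycle $v_1\cdots v_Nv_1$, where $v_i$ belongs to player~$i$ and has an edge to the target $t$. The cycle edge leaving $v_1$ has weight $z$. For $i\geq2$, the edge $(v_i,t)$ costs $M>-z_1$ to every player. All other weights are zero.

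In a pure SPE, every continuation from $v_1$ costs player~1 at most $0$, so it reaches $t$. Applying this bound at its last visit to $v_1$ shows that it ends with $(v_1,t)$. It thus costs every player at most $0$. By backward induction from $v_N$, no player $i\geq2$ ever moves to $t$. But then player~1 gains by going round once more. So this stoppable game has no pure SPE.
\end{example}

\section{Computation}

\begin{theorem}\label{thm:comp}
For stoppable turn-based MCR games with integer weights:
\begin{enumerate}
\item a finite stable family, and hence a description of an SPE, can be computed;
\item the existence of a pure SPE is recursively enumerable but undecidable, already for six players and weights in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

The second statement is specific to subgame perfection. In a stoppable game with $N\geq2$, the cost $\mathrm{val}_i(v)$ that player~$i$ can guarantee from $v$ is a computable integer~\cite{BGHM}. By the characterisation recalled in~\cite[Theorem~2]{source}, a path to the target is the outcome of a pure Nash equilibrium exactly when each of its suffixes, starting at $v$ say, costs each player~$i$ at most $\mathrm{val}_i(v)$. Read backwards, the differences are the counters of a vector addition system with states. The existence of a pure Nash equilibrium is thus a coverability question, which is decidable~\cite{KM}.

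\subsection{Finite families}

\begin{lemma}\label{lem:finite}
In a stoppable game with integer weights, every stable family has a finite stable subfamily.
\end{lemma}

\begin{proof}
Let $v$ be a non-terminal vertex, with owner $i$. By Proposition~\ref{prop:spe}, the value $x$ of any plan of the family from $v$ is the cost vector of an SPE. As $i$ can force the target, $x_i\leq|V|\max_e|\omega_i(e)|$. These numbers lie in $\Z\cup\{-\infty\}$, so they have a maximum. For each edge leaving $v$, keep one plan that satisfies~(S2) for this maximum. Keep also one plan from each vertex, and close under residuals.
\end{proof}

Stability of a finite family is decidable. By Proposition~\ref{prop:stable} and Lemma~\ref{lem:finite}, an enumeration of finite families finds a stable one, which proves the first statement. Without lotteries, the players only have to remember the current plan. So for integer weights, the SPE of Corollary~\ref{cor:balanced} can be taken with finite memory.

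In a pure SPE of a stoppable game all continuations reach the target. Viewed as sequences of steps, they form a stable family. Hence a pure SPE exists if and only if there is a finite stable family without lotteries, and this is recursively enumerable.

\subsection{Undecidability}

We reduce from the halting problem for two-counter machines~\cite{Minsky}. We assume that the machine starts with empty counters and empties them before halting. Counter machines have been used before to show that questions about constrained equilibria are undecidable, in stochastic games~\cite{UW} and in energy games~\cite{BRBverif}. We borrow from~\cite{UW} the use of pairs of players with opposite interests. Here the thresholds that implement zero tests are not part of the game, and have to be set by the equilibrium itself.

We describe the game by its \emph{rewards}, the opposites of the weights. Rewards that are not mentioned are zero. The players are a \emph{leader}, a \emph{referee}, and four \emph{clerks} $(l,+)$ and $(l,-)$, for the counters $l=1,2$.

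A \emph{corridor} is a path of six vertices, one for each player, the referee's being last. From each of them the owner can \emph{quit}, that is, move to the target. Corridors are entered at their first vertex. A \emph{test} of a clerk is a vertex of this clerk with two edges. One \emph{continues}. The other \emph{jumps} to the gate defined below, and gives the leader reward~$1$. The game has the following parts.
\begin{itemize}
\item The \emph{pump} is a corridor whose last vertex has an edge back to the first. Every edge into its first vertex gives $1$ to the leader and to each clerk.
\item The \emph{gate} is a corridor in which quitting gives the quitter $-1$. It leads to the hub.
\item The \emph{hub} is a vertex of the leader, with edges to the pump and to a vertex $s$. The edge to $s$ gives $1$ to the referee and to each clerk.
\item The vertex $s$ is the first of four consecutive tests, one for each clerk. They continue to the corridor of the initial instruction.
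\item Each instruction has a corridor, whose last vertex has the following further edges. For an increment of counter $l$, an edge to the next instruction gives $-1$ to $(l,+)$ and $1$ to $(l,-)$. For a conditional on counter $l$, the zero branch leads to a fresh test of $(l,-)$. The decrement branch gives $1$ to $(l,+)$ and $-1$ to $(l,-)$, and leads to a fresh test of $(l,+)$. Each of these tests continues to the appropriate instruction. The halting instruction leads to the pump.
\end{itemize}
Every cycle outside the target traverses a corridor, so the game is stoppable.

\begin{proposition}\label{prop:undec}
This game has a pure SPE if and only if the machine halts.
\end{proposition}

\begin{proof}
Fix a pure SPE. From the hub, each player secures reward at least $0$ by quitting at his first opportunity: if that opportunity is in the gate, he has earned $1$ on the way. Hence nobody ever quits in the gate. Let $p_k\geq0$ be the least reward of player~$k$ in a continuation from the hub, over all histories, and let $p$ be this number for the leader. Then $p\geq1$, because he can move to the pump and quit.

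At any of his tests, clerk $k$ can jump, so the continuation gives him at least $p_k$. Every continuation from $s$ also gives him at least $p_k$, since it reaches his test or jumps earlier. Continuations from the hub through $s$ therefore give him at least $p_k+1$. So $p_k$ is attained by a continuation that goes directly to the pump, where he earns as much as the leader. This shows that $p_k\geq p$ for every clerk.

Take a history ending at the hub after which the leader gets $p$, and let $\pi$ be the continuation after he moves to $s$. It gives him at most $p$. It contains no jump, as a jump would give him at least $1+p$. Let $q$ be the number of visits of $\pi$ to the first vertex of the pump. This is the leader's reward, so $q\leq p$. Let $a_l$ be the net change of counter $l$ along $\pi$. The clerks $(l,+)$ and $(l,-)$ receive $q-a_l$ and $q+a_l$, and both numbers are at least $p$. Hence $q=p$ and $a_l=0$. As $q\geq1$, the path $\pi$ passes through the halting instruction.

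At a test on $\pi$ where the net change of counter $l$ so far is $c$, the remaining rewards of $(l,+)$ and $(l,-)$ are $p+c$ and $p-c$. The owner of the test gets at least $p$. So $c\geq0$ after every decrement, and $c\leq0$ on every zero branch. Thus $\pi$ follows the run of the machine, which halts.

Conversely, suppose that the machine halts, and let $q\geq1$ bound its counters. For each vertex $u$ outside the target we define a path $\pi_u$, at the end of which the referee quits.
\begin{itemize}
\item From the gate or the hub, go directly to the pump and traverse it $q$ times.
\item From $s$, follow the run of the machine without jumping, then traverse the pump $q$ times.
\item From any other test, jump and proceed as from the gate.
\item From any other vertex, go to the end of the current corridor.
\end{itemize}
We claim that the suffixes of these paths form a stable family. Each suffix gives every player a non-negative reward. A suffix starting at a test or at the hub gives the owner at least $q$. For the edge that a suffix takes, (S2) is trivial. For another edge $(v,v')$, we use $\pi_{v'}$, or the empty plan if $v'$ is the target.

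The referee then gets at most $0$, since no $\pi_u$ uses the edge from the hub to $s$. Any other player in a corridor can only deviate by quitting, and gets at most $0$. The leader gets $q$ by moving from the hub to $s$. A clerk at a test gets $q$ or $0$. So the family is stable, and Proposition~\ref{prop:spe} gives a pure SPE.
\end{proof}

This completes the proof of Theorem~\ref{thm:comp}. Our enumeration gives no bound on the size of a smallest stable family. We leave open the complexity of computing an SPE in stoppable games, and whether finite stable families exist in all games with integer weights.

\end{document}
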